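# A Short Proof of Gaussian Approximation and Bootstrap Validity for Federated Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the two main theorems of Levin et al. (2026): a Berry–Esseen bound in convex distance for the last iterate of federated linear stochastic approximation (FedLSA), and the validity of its multiplier bootstrap. We restart the algorithm from a Gaussian vector shortly before the final round. A Taylor expansion of the Gaussian density shows that each round almost preserves normality, and a telescoping sum adds up the errors. The same argument handles the bootstrap. No Berry–Esseen theorem, Stein equation or replace-one estimate is used. We obtain the known rates in both the number of rounds and the number of agents, under weaker assumptions.

## 1 Introduction

Federated algorithms save communication by letting agents take several local steps between averaging rounds (McMahan et al., 2017). Attaching a confidence region to their output requires control of its distribution at a finite time. For FedLSA with $N$ agents, step sizes of order $t^{-\gamma_\eta}$ and order $t^{\gamma_H}$ local steps, Levin et al. (2026, Theorem 3) bound the error of Gaussian approximation by a constant times
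$$N^{-1/2}(1+t)^{-\gamma_\eta/2}+N^{1/2}(1+t)^{-(2\gamma-\gamma_\eta)/2},\qquad \gamma=\gamma_\eta-\gamma_H. \tag{1}$$
Their Theorem 4 bounds the bootstrap error, with probability at least $1-4/t$ and up to logarithmic factors, by
$$(1+t)^{-\gamma_\eta/2}+N^{1/2}(1+t)^{-(2\gamma-\gamma_\eta)/2}. \tag{2}$$

Their proof of (1) writes the error as a linear statistic plus six remainders. It estimates the size of each remainder and its sensitivity to replacing one observation, and then invokes the theorem of Shao and Zhang (2022). The proof of (2) needs a second expansion with five more remainders.

We instead treat each communication round as a single random affine map. This paper makes three contributions.

- We prove (1) by following a Gaussian law through the last rounds (Theorem 1). The linear statistic serves only to define the target covariance, and its distance from the iterate is never estimated.
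- We prove (2) by repeating the argument conditionally on the data (Theorem 2). The step size need not shrink with the horizon, and no stability assumption of order $\log t$ is needed.
- We derive all multi-round moment and concentration estimates from one recursive inequality (Lemma 6).

Every auxiliary result is proved below; citations are for credit only.

**Notations and definitions.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. In matrix products, later factors stand on the left. The convex distance is $\mathsf d_{\mathsf C}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$, over convex Borel sets $B\subset\mathbb R^d$, and a random vector may stand for its law. For a signed measure, set
$$\|\mu\|_*=\int(1+\|x\|)\,|\mu|(dx).$$
Let $\mathcal K_\kappa$ be the set of symmetric matrices with spectrum in $[1/\kappa,\kappa]$.

The constants in $\lesssim$, $O(\cdot)$ and $C$ depend only on $d$, $a$, $C_A$, $\|\varepsilon\|_\infty$, $\lambda_{\min}(\Sigma_*)$, $\zeta$, $\|\theta_0-\theta_\star\|$, $\gamma_\eta$, $\gamma_H$ and $W_{\max}$, all defined in Section 3. They do not depend on $t$, $N$, $\eta$ or $H$.

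## 2 Related Work

**Federated stochastic approximation.** Mangold et al. (2024) analyse the bias and variance of FedLSA through its affine round-to-round recursion, which is also our starting point. Bonnerjee et al. (2025) prove Gaussian approximations for local SGD with a fixed number of local steps. The closest work is Levin et al. (2026), to which the statements reproved here, the covariance $\Sigma_t$ and the use of weights shared by all agents are due.

**Gaussian approximation for SGD and SA.** Bounds in convex distance often rest on Shao and Zhang (2022), as in Samsonov et al. (2024) and Sheshukova et al. (2025). Cai et al. (2026) improve the dimension dependence of that theorem, and their bound still involves replace-one differences. Butyrin et al. (2026) obtain sharp rates for averaged single-agent LSA from a restart, a higher-order expansion and a Stein coupling. Haque et al. (2026) and Kong and Srikant (2026) compare the iterates with Gaussian dynamics in Wasserstein distance.

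Our ingredients are classical. The telescoping sum is Lindeberg's (1922), and bounding a distance by a small multiple of itself is in the spirit of Bergström's induction (see Bolthausen, 1982). Coupling trajectories through common random maps is standard (Diaconis and Freedman, 1999), as is summing one-step errors against a contraction (Rudolf and Schweizer, 2018).

**Statistical inference.** The online multiplier bootstrap is due to Fang et al. (2018). As in Spokoiny and Zhilova (2015) and Levin et al. (2026), we approximate the sampling law and the bootstrap law by two Gaussians and then compare those.

## 3 Federated LSA Setting

The target $\theta_\star$ solves $\bar A\theta_\star=\bar b$, where $\bar A=N^{-1}\sum_{c=1}^N\bar A^c$ and $\bar b=N^{-1}\sum_{c=1}^N\bar b^c$.

**A1.** There is $a>0$ such that $\langle x,\bar A^cx\rangle\ge2a\|x\|^2$ for all $c$ and all $x\in\mathbb R^d$.

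In particular, $\theta_\star$ and the local solutions $\theta^c_\star=(\bar A^c)^{-1}\bar b^c$ are well defined.

**Stochastic estimation.** Agent $c$ observes unbiased estimates $A^c(Z)$ and $b^c(Z)$ of $\bar A^c$ and $\bar b^c$, with $Z\sim\pi_c$. Put
$$\tilde A^c=A^c-\bar A^c,\qquad \varepsilon^c=A^c\theta^c_\star-b^c,\qquad \omega^c=\varepsilon^c+\tilde A^c(\theta_\star-\theta_\star^c).$$
Thus $\omega^c$ is the centered noise at $\theta_\star$.

**A2.** The observations $Z^c_{s,h}\sim\pi_c$ are independent. For all $c$ and $z$, $\|A^c(z)\|\vee\|\tilde A^c(z)\|\le C_A$ and $\|\varepsilon^c(z)\|\le\|\varepsilon\|_\infty<\infty$. The matrix $\Sigma_*=N^{-1}\sum_c\operatorname{Cov}\omega^c(Z^c_{1,1})$ is positive definite.

Assumption A1($p$) of Levin et al. requires $\|(I-\eta A^c(Z))x\|_p\le(1-2\eta a)\|x\|$ for small $\eta$. It implies A1, since Jensen's inequality and Cauchy–Schwarz give $\|x\|^2-\eta\langle x,\bar A^cx\rangle\le(1-2\eta a)\|x\|^2$.

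**Heterogeneity.** We use only the average $\zeta^2=N^{-1}\sum_c\|\theta^c_\star-\theta_\star\|^2$.

**Federated LSA algorithm.** Let $\theta_0$ be deterministic. Round $s$ starts from $\theta^c_{s,0}=\theta_{s-1}$ and computes, for $1\le h\le H_s$,
$$\theta^c_{s,h}=\theta^c_{s,h-1}-\eta_sw_{s,h}\big(A^c(Z^c_{s,h})\theta^c_{s,h-1}-b^c(Z^c_{s,h})\big),\qquad \theta_s=\frac1N\sum_c\theta^c_{s,H_s}. \tag{3}$$
FedLSA is the case $w\equiv1$, for which we set $W_{\max}=1$. A bootstrap replicate uses the same data and the following weights.

**A3.** The $w_{s,h}$ are i.i.d. and independent of the data, with mean $1$, variance $1$ and $|w_{s,h}|\le W_{\max}$.

The schedule is that of Theorems 3 and 4 of Levin et al.

**S.** $\eta_s=\eta(1+s)^{-\gamma_\eta}$ and $H_s=\lceil H(1+s)^{\gamma_H}\rceil$, where $0<\eta<1$, $H\ge1$, $\eta H<1/a$, $\gamma_\eta\in[1/2,1)$ and $0\le\gamma_H<\gamma_\eta/2$.

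We assume A1, A2 and S throughout.

## 4 Moment Bounds for FedLSA

The results of this section hold both for $w\equiv1$ and under A3, with expectations over data and weights. They are proved in Appendix A.

### 4.1 Error recursion

Fix the horizon $t$ and set
$$\alpha=\eta H(1+t)^{-\gamma},\qquad \sigma=\sqrt{\eta_t/N},\qquad r=\frac\alpha\sigma=H\sqrt{N\eta}\,(1+t)^{-(2\gamma-\gamma_\eta)/2}.$$
Here $\alpha$ is the effective step size of a late round, $\sigma$ is the scale of the fluctuations, and $r$ is the rate to be proved. Since $r^2/\alpha=NH(1+t)^{\gamma_H}$, we have
$$\sqrt\alpha\le r. \tag{4}$$
The algorithm remembers about $1/\alpha$ rounds, so we can afford an error $\alpha r\ge\alpha^{3/2}$ per round. Crude estimates within a round will therefore suffice.

Propositions 1 and 2 and Lemmas 1–3 will be used in the regime
$$t\ge2,\qquad t\alpha\ge C_0\log t,\qquad r\le c_0, \tag{5}$$
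where $C_0$ is a sufficiently large constant and $c_0$ a sufficiently small one. The constants in these results are unaffected by increasing $C_0$ or decreasing $c_0$. Under (5), $\alpha\le c_0^2$, $t\ge4/\alpha$ and $\sigma^{-1}=r/\alpha\le t$.

By (3), the rescaled error $X_s=(\theta_s-\theta_\star)/\sigma$ satisfies
$$X_s=F_s(X_{s-1}),\qquad F_s(x)=\Gamma_sx+u_s,$$
where the $F_s$ are independent random affine maps. Put
$$G_s=\mathbb E\Gamma_s=\frac1N\sum_c(I-\eta_s\bar A^c)^{H_s},\qquad \ell_s=-\frac{\eta_s}{N\sigma}\sum_{c,h}w_{s,h}\,\omega^c(Z^c_{s,h}).$$
The centered vector $\ell_s$ is the noise of a plain minibatch step.

### 4.2 Moment bounds

**Lemma 1 (one round).** *Fix a constant $\tau\in(0,1/4]$. Under (5), for $\tau t<s\le t$ and $p\ge2$, almost surely,*
$$\|\Gamma_s-I\|\lesssim\alpha,\quad \|G_s\|\le1-a\alpha,\quad \|u_s\|\lesssim r,\quad \|u_s-\ell_s\|\lesssim\alpha r,\quad \|\ell_s\|_p\lesssim\sqrt{p\alpha}.$$
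*The constants, including $c_0$, may depend on $\tau$.*

The deterministic bound on $u_s-\ell_s$ covers both the heterogeneity bias and its fluctuations.

**Proposition 1.** *Under (5), for $t/2\le s\le t$, $2\le p\le\alpha^{-1/2}$ and $x\in\mathbb R^d$,*
$$\|X_s\|_p\lesssim p,\qquad \|\Gamma_t\cdots\Gamma_{s+1}x\|_2\le e^{-a\alpha(t-s)/4}\|x\|.$$

## 5 Gaussian Approximation

In this section $w\equiv1$. The proofs are in Appendix B.

### 5.1 Gaussian approximation framework

The two results of this subsection are general, and their constants depend only on $d$ and $\kappa$.

An independent random affine map turns a Gaussian law into a mixture of Gaussians. The first result says when such a mixture is nearly Gaussian.

**Lemma 2.** *Let $V\in\mathcal K_\kappa$ be deterministic, and let $(u,\Delta)$ be random with $V+\Delta\in\mathcal K_\kappa$ and $\mathbb E\|u\|^3<\infty$. Then*
$$\big\|\mathbb E\,\mathcal N(u,V+\Delta)-\mathcal N(0,V)\big\|_*\lesssim\|\mathbb Eu\|+\|\mathbb E[\Delta+uu^\top]\|+\mathbb E\|u\|^3+\mathbb E\|\Delta\|^{3/2}.$$

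The second result adds up these one-step errors.

**Proposition 2.** *Let a random vector $X_m$ and random affine maps $F_{m+1},\dots,F_t$ be independent, and let $X_s=F_s(X_{s-1})$. Let $\Pi_s$ be the linear part of $\Phi_s=F_t\circ\dots\circ F_{s+1}$. For $m\le s\le t$, let $Y_s\sim\nu_s=\mathcal N(0,V_s)$ be independent of everything else, with $V_s\in\mathcal K_\kappa$. Set*
$$\delta=\mathsf d_{\mathsf C}(X_t,\nu_t),\qquad e_s=\|\operatorname{Law}(F_s(Y_{s-1}))-\nu_s\|_*,\qquad R=\mathbb E\|\Pi_m(X_m-Y_m)\|.$$

*(a) We have $\delta\le C\sqrt R+\sum_{s=m+1}^te_s$.*

*(b) If $\mathbb E\|X_s\|\le\kappa$ and $\mathbb E\|\Pi_sx\|\le\rho_s\|x\|$ for all $x$ and $m<s\le t$, then*
$$\delta\le C\sqrt R+\sum_{s=m+1}^te_s\,(\delta+C\sqrt{\rho_s}).$$

Part (a) gives our rates up to a logarithm, and part (b) removes that logarithm.

### 5.2 Linear statistic of FedLSA

Define the independent centered vectors
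$$\xi_s=-\frac{\eta_s}{N\sigma}\sum_{c,h}\Big[(I-\eta_s\bar A^c)^{H_s-h}\varepsilon^c(Z^c_{s,h})+(I-\eta_s\bar A^c)^{h-1}\tilde A^c(Z^c_{s,h})(\theta_\star-\theta^c_\star)\Big].$$
Let $M_0=0$, $M_s=G_sM_{s-1}+\xi_s$ and $V_s=\operatorname{Cov}M_s$, so that
$$V_s=G_sV_{s-1}G_s^\top+\operatorname{Cov}\xi_s. \tag{6}$$
Then $N^{-1/2}M_t$ is exactly the linear statistic of Levin et al., and $\Sigma_t=V_t/N$ is their covariance. (The second summand has opposite signs in their main text and their appendix. We follow the appendix, where their proof is carried out.)

**Lemma 3.** *Under (5), there is a constant $\kappa$ such that, for $t/2\le s\le t$, we have $V_s\in\mathcal K_\kappa$, $\|\operatorname{Cov}\xi_s\|\lesssim\alpha$, and*
$$\|\mathbb E[u_su_s^\top]-\operatorname{Cov}\xi_s\|+\|\operatorname{Cov}\ell_s-\operatorname{Cov}\xi_s\|\lesssim\alpha^{3/2}.$$

### 5.3 Last iterate Gaussian approximation

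**Theorem 1.** *Assume A1, A2 and S. If $t\ge2$ and $t\alpha\ge C_0\log t$, then*
$$\mathsf d_{\mathsf C}\big(\eta_t^{-1/2}(\theta_t-\theta_\star),\mathcal N(0,\Sigma_t)\big)\lesssim r.$$
*For all $t\ge1$ and $N\ge1$, the same distance is $\lesssim\bar r$, where*
$$\bar r=\eta^{-1/(1-\gamma)}N^{1/2}(1+t)^{-(2\gamma-\gamma_\eta)/2}.$$

**Discussion.** Multiplying both arguments by $\Sigma_t^{-1/2}$ does not change the distance, so Theorem 1 gives (1), with no logarithmic loss. The first term of (1) never exceeds the second. Some dependence of the constant on $\eta$ is unavoidable, since $\theta_t\to\theta_0$ as $\eta\to0$ with $t$ and $H$ fixed.

## 6 Multiplier Bootstrap for FedLSA

A superscript $\mathsf b$ marks objects built with the weights of A3. Let $\mathbb P^{\mathsf b}$ and $\mathbb E^{\mathsf b}$ denote probability and expectation given the data.

### 6.1 Bootstrap recursion

The difference $U_s=X^{\mathsf b}_s-X_s$ satisfies
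$$U_s=\Gamma^{\mathsf b}_sU_{s-1}+\beta_s,\qquad \beta_s=F^{\mathsf b}_s(X_{s-1})-F_s(X_{s-1}). \tag{7}$$
Given the data, this is again an iteration of independent affine maps. The map $F^{\mathsf b}_s$ is affine in each weight separately, and the weights are independent with mean one. Hence $\mathbb E^{\mathsf b}F^{\mathsf b}_s=F_s$ and $\mathbb E^{\mathsf b}\beta_s=0$.

### 6.2 Bootstrap validity

**Theorem 2.** *Assume A1–A3 and S. If $t\ge2$ and $t\alpha\ge C_0\log t$, then with probability at least $1-2/t$,*
$$\sup_{B\text{ convex}}\Big|\mathbb P^{\mathsf b}\big(\eta_t^{-1/2}(\theta^{\mathsf b}_t-\theta_t)\in B\big)-\mathbb P\big(\eta_t^{-1/2}(\theta_t-\theta_\star)\in B\big)\Big|\lesssim r+\sqrt\alpha\,\log^{5/2}t.$$
*For all $t\ge1$ and $N\ge1$, with the same probability, the left side is $\lesssim\bar r\,(1+\log t)^{5/2}$.*

The proof, in Appendix C, chooses data-dependent covariances for which the first two terms in Lemma 2 vanish. It then shows that these covariances stay close to $V_s$.

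**Discussion.** Theorem 4 of Levin et al. assumes A1($q_t$) and $\eta\lesssim1/q_t$ for some $q_t\ge\log t$, together with positive weights and $t\ge N$. None of these conditions is needed here. Theorem 2 gives (2) for every fixed $\eta$. Because $\bar r$ is polynomial in $1/\eta$, it also gives (2) when $\eta$ is a negative power of $\log t$, as suits their hypotheses.

## 7 Conclusion

Both distributional results for FedLSA follow from the near-invariance of a Gaussian law under one round, combined with contraction. Inequality (4) is what allows all local steps of a round to be treated at once. We have not tracked how the constants depend on the dimension or on the individual heterogeneity measures. The finer expansion of Levin et al. carries more information of that kind.

# Appendix

The proofs use three elementary inequalities, Lemmas 4–6, which are proved independently in Appendix D.

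## A Proofs for moment bounds

### A.1 Proof of Lemma 1

Let
$$g^c=A^c\theta_\star-b^c=\varepsilon^c+A^c(\theta_\star-\theta_\star^c),\qquad K_c=\|\varepsilon\|_\infty+C_A\|\theta_\star-\theta^c_\star\|.$$
Then $\|g^c\|\vee\|\omega^c\|\le K_c$ and $N^{-1}\sum_cK_c^2\lesssim1$. With $P^c_{s,h}=\prod_{j=h+1}^{H_s}(I-\eta_sw_{s,j}A^c(Z^c_{s,j}))$, unrolling (3) gives
$$\Gamma_s=\frac1N\sum_cP^c_{s,0},\qquad u_s=-\frac{\eta_s}{N\sigma}\sum_{c,h}w_{s,h}P^c_{s,h}\,g^c(Z^c_{s,h}).$$
Put $\alpha_s=\eta_sH_s\le2/a$. Then $\|P^c_{s,h}-I\|\le e^{W_{\max}C_A\alpha_s}-1\lesssim\alpha_s$.

We have $\omega^c=g^c-\mathbb Eg^c$ and $\sum_c\mathbb Eg^c=N(\bar A\theta_\star-\bar b)=0$. Since the weights do not depend on $c$, replacing each $P^c_{s,h}$ by $I$ turns $u_s$ into $\ell_s$. Thus, for every $s\ge1$,
$$\|\Gamma_s-I\|\lesssim\alpha_s,\qquad \|u_s\|\lesssim\alpha_s/\sigma,\qquad \|u_s-\ell_s\|\lesssim\alpha_s^2/\sigma. \tag{8}$$
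For $\tau t<s\le t$ we have $\eta_t\le\eta_s\le\eta_t/\tau$ and $\alpha\le\alpha_s\le2\alpha/\tau$, so (8) gives three of the five bounds.

Next, $G_s=I-\alpha_s\bar A+O(\alpha_s^2)$, and A1 gives $\|I-\alpha_s\bar A\|^2\le1-4a\alpha_s+C_A^2\alpha_s^2$. Hence $\|G_s\|\le1-2a\alpha_s+C\alpha_s^2\le1-a\alpha$ when $c_0$ is small.

Finally, given the weights, the summands of $\ell_s$ are independent and centered. Repeated use of Lemma 5 gives
$$\|\ell_s\|_p^2\lesssim p\,\frac{\eta_s^2H_s}{N^2\sigma^2}\sum_cK_c^2\lesssim p\,\frac{\eta_s}{\eta_t}\,\alpha_s\lesssim p\alpha.\qquad\square$$

### A.2 Proof of Proposition 1

For the early rounds a deterministic bound suffices. By (8),
$$1+\|\sigma X_s\|\le(1+C_1\alpha_s)(1+\|\sigma X_{s-1}\|),$$
where $C_1$ does not depend on $\tau$. For $k=\lfloor\tau t\rfloor$,
$$\sum_{s\le k}\alpha_s\le\frac{2\eta Hk^{1-\gamma}}{1-\gamma}\le\frac{4\tau^{1-\gamma}}{1-\gamma}\,t\alpha.$$
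Fix $\tau\le1/4$ with $4C_1\tau^{1-\gamma}/(1-\gamma)\le a/32$. Since $\sigma^{-1}\le t$, we get $\|X_k\|\lesssim te^{at\alpha/32}$.

For $s>k$, Lemma 1 gives $\|\mathbb Eu_s\|\lesssim\alpha$ and $\|u_s\|_p\lesssim\sqrt{p\alpha}$. Also $p\alpha\le\sqrt\alpha\le c_0$. So Lemma 6 applies with $L_s=\Gamma_s$, $y_s=u_s$ and $v=C\sqrt p$. If $s\ge t/2$, then $s-k\ge t/4$ and
$$\|X_s\|_p\lesssim e^{-at\alpha/16}\,te^{at\alpha/32}+p\lesssim p,$$
provided $C_0\ge32/a$. The bound on the products is Lemma 6 with $p=2$ and $y_s=0$. $\square$

## B Normal approximation for FedLSA

### B.1 Proof of Lemma 2

Let $\varphi_{u,W}$ be the density of $\mathcal N(u,W)$, and let $\varphi=\varphi_{0,V}$. Define $Q$ by
$$\varphi_{u,V+\Delta}=\varphi-\langle u,\nabla\varphi\rangle+\tfrac12\langle\Delta+uu^\top,\nabla^2\varphi\rangle+Q. \tag{9}$$
On the compact convex set $\{\|u\|\le1\}\times\mathcal K_\kappa$, the derivatives of $\varphi_{u,W}(x)$ in $(u,W)$ of order at most three are bounded by $Ce^{-\|x\|^2/(4\kappa)}$. By the heat equation, the derivative in $W$ in direction $\Delta$ is $\frac12\langle\Delta,\nabla^2\varphi_{u,W}\rangle$. For $\|u\|\le1$, Taylor's formula and Young's inequality therefore give
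$$\|Q\|_*\lesssim\|u\|^3+\|u\|\|\Delta\|+\|\Delta\|^2\lesssim\|u\|^3+\|\Delta\|^{3/2}.$$
For $\|u\|>1$, the triangle inequality in (9) gives $\|Q\|_*\lesssim\|u\|^2\le\|u\|^3$. Now take expectations in (9). $\square$

### B.2 Proof of Proposition 2

Since $X_t-\Phi_m(Y_m)=\Pi_m(X_m-Y_m)$, Lemma 4 gives
$$\delta\le C\sqrt R+\mathsf d_{\mathsf C}(\Phi_m(Y_m),\nu_t).$$
The signed measure $\mu_s=\operatorname{Law}(F_s(Y_{s-1}))-\nu_s$ has total mass zero. Moreover, $\Phi_{s-1}=\Phi_s\circ F_s$ with independent factors, and $\Phi_t$ is the identity. For convex $B$ it follows that
$$\begin{aligned}\mathbb P(\Phi_m(Y_m)\in B)-\nu_t(B)&=\sum_{s=m+1}^t\big[\mathbb P(\Phi_{s-1}(Y_{s-1})\in B)-\mathbb P(\Phi_s(Y_s)\in B)\big]\\&=\sum_{s=m+1}^t\int\big[\mathbb P(\Phi_s(x)\in B)-\nu_t(B)\big]\,\mu_s(dx).\end{aligned}$$
The integrand is at most $1$ in absolute value, which proves (a).

For (b), compare $\Phi_s(x)$ with $X_t=\Phi_s(X_s)$. Since $\Pi_s$ is independent of $X_s$, we have $\mathbb E\|\Phi_s(x)-X_t\|\le\rho_s(\|x\|+\kappa)$. By Lemma 4, the integrand is bounded in absolute value by
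$$\delta+C\sqrt{\rho_s(\|x\|+\kappa)}\le(\delta+C'\sqrt{\rho_s})(1+\|x\|).$$
Integrating against $|\mu_s|$ proves (b). $\square$

### B.3 Proof of Lemma 3

Replacing the matrix powers in $\xi_s$ by $I$ gives $\ell_s$. Hence (8) also holds with $(G_s,\xi_s)$ in place of $(\Gamma_s,u_s)$. The proof of Proposition 1 thus applies to $M_s$ and gives $\|V_s\|\le\|M_s\|_2^2\lesssim1$ for $t/2\le s\le t$.

For $t/4<s\le t$, the vectors $u_s$, $\ell_s$ and $\xi_s$ are within $O(\alpha)$ of one another and have $L^2$ norm $O(\sqrt\alpha)$. Cauchy–Schwarz gives the claims on their second moments.

Finally, $\operatorname{Cov}\ell_s=(\eta_s/\eta_t)\alpha_s\Sigma_*\succeq\alpha\Sigma_*$. For these $s$ and small $c_0$, (6) yields
$$\lambda_{\min}(V_s)\ge(1-C\alpha)\lambda_{\min}(V_{s-1})+\tfrac12\alpha\lambda_{\min}(\Sigma_*).$$
If $s\ge t/2$, we can iterate this at least $t/4\ge1/\alpha$ times, which gives $\lambda_{\min}(V_s)\gtrsim1$. $\square$

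### B.4 Proof of Theorem 1

The first claim is trivial if $r>c_0$, so assume (5). By scaling, the distance to be bounded is $\delta=\mathsf d_{\mathsf C}(X_t,\mathcal N(0,V_t))$. Set
$$n=\Big\lceil\frac{8\log(1/r)}{a\alpha}\Big\rceil,\qquad m=t-n.$$
Since $1/r\le\alpha^{-1/2}\le t$, condition (5) gives $n\le t/2$.

**One round.** Let $m<s\le t$. Given $F_s$, the vector $F_s(Y_{s-1})$ has law $\mathcal N(u_s,V_s+\Delta)$, where by (6)
$$\Delta=\Gamma_sV_{s-1}\Gamma_s^\top-G_sV_{s-1}G_s^\top-\operatorname{Cov}\xi_s.$$
Lemmas 1 and 3 give $\|\Delta\|\lesssim\alpha$, so $V_s+\Delta\in\mathcal K_{2\kappa}$. They also give $\|\mathbb Eu_s\|\lesssim\alpha r$, $\mathbb E\|u_s\|^3\lesssim r\,\mathbb E\|u_s\|^2\lesssim\alpha r$, and
$$\mathbb E[\Delta+u_su_s^\top]=\mathbb E[(\Gamma_s-G_s)V_{s-1}(\Gamma_s-G_s)^\top]+\mathbb E[u_su_s^\top]-\operatorname{Cov}\xi_s=O(\alpha^{3/2}).$$
By Lemma 2 and (4), $e_s\lesssim\alpha r$.

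**Summation.** By Proposition 1, Proposition 2(b) applies with $\rho_s=e^{-a\alpha(t-s)/4}$ and $R\lesssim e^{-a\alpha n/4}\le r^2$. Since $\alpha\sum_s\sqrt{\rho_s}\lesssim1$ and $n\alpha\lesssim\log(1/r)$,
$$\delta\le Cr+Cr\log(1/r)\,\delta.$$
For small $c_0$ the last term is at most $\delta/2$. Hence $\delta\lesssim r$.

**All horizons.** We have $r\lesssim\bar r$, because $H\sqrt\eta\le a^{-1}\eta^{-1/2}$. If $t=1$ or $t\alpha<C_0\log t$, then
$$\eta(1+t)^{1-\gamma}\lesssim\log(1+t)\lesssim(1+t)^{(1-\gamma)/2}.$$
In that case $\bar r\ge\eta^{-1/(1-\gamma)}(1+t)^{-1/2}\gtrsim1$, and the second claim is trivial. $\square$

## C Multiplier bootstrap validity

We prove Theorem 2. Its second claim follows from the first by (4) and the last step of B.4.

Put $p=2\log t$. We may assume (5) and $p^{5/2}\sqrt\alpha\le c_0$, since the bound is otherwise trivial. Then $p\ge2$ and $3p\le\alpha^{-1/2}$. Set
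$$n=\Big\lceil\frac{8\log t}{a\alpha}\Big\rceil\le t/2,\qquad m=t-n.$$
Let $\mathcal Z_s$ be the $\sigma$-field generated by the data of rounds $1,\dots,s$. Define $V^{\mathsf b}_m=V_m$ and, for $m<s\le t$,
$$V^{\mathsf b}_s=L_s(V^{\mathsf b}_{s-1})+\mathbb E^{\mathsf b}[\beta_s\beta_s^\top],\qquad L_s(D)=\mathbb E^{\mathsf b}[\Gamma^{\mathsf b}_sD(\Gamma^{\mathsf b}_s)^\top]. \tag{10}$$

**The increments.** By (7) and Lemma 1, almost surely,
$$\|\beta_s-(\ell^{\mathsf b}_s-\ell_s)\|\lesssim\alpha(1+\|X_{s-1}\|).$$
By Proposition 1, the right side has $L^{3p}$ norm $\lesssim p\alpha\le\sqrt\alpha$. The centered vector $\ell^{\mathsf b}_s-\ell_s$ is independent of $\mathcal Z_{s-1}$. Its covariance equals $\operatorname{Cov}\ell_s$, because the weights have variance one. With Lemmas 1 and 3 and conditional Cauchy–Schwarz, this gives
$$\|\beta_s\|_{3p}\lesssim\sqrt{p\alpha},\qquad \big\|\mathbb E[\beta_s\beta_s^\top\mid\mathcal Z_{s-1}]-\operatorname{Cov}\xi_s\big\|_p\lesssim p\alpha^{3/2}. \tag{11}$$

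**The covariances.** By (6) and (10), $D_s=V_s^{\mathsf b}-V_s$ satisfies $D_m=0$ and $D_s=L_s(D_{s-1})+y_s$, where
$$y_s=L_s(V_{s-1})-G_sV_{s-1}G_s^\top+\mathbb E^{\mathsf b}[\beta_s\beta_s^\top]-\operatorname{Cov}\xi_s.$$
We apply Lemma 6 to matrices with the Frobenius norm. The map $L_s$ depends only on the data of round $s$, and $\|L_s-I\|\lesssim\alpha$. Also,
$$(\mathbb EL_s)(D)=G_sDG_s^\top+\mathbb E[(\Gamma^{\mathsf b}_s-G_s)D(\Gamma^{\mathsf b}_s-G_s)^\top]=G_sDG_s^\top+O(\alpha^2\|D\|).$$
Hence $\|\mathbb EL_s\|\le(1-a\alpha)^2+C\alpha^2\le1-a\alpha$. These bounds and (11) give
$$\|y_s\|_p\lesssim p\alpha,\qquad \|\mathbb E[y_s\mid\mathcal Z_{s-1}]\|_p\lesssim p\alpha^{3/2}.$$
Lemma 6 with $v=Cp\sqrt\alpha$ yields $\|D_s\|_p\lesssim p^{3/2}\sqrt\alpha$.

**The good event.** Let $Y_m\sim\mathcal N(0,V_m)$ be independent of everything else, and put
$$R^{\mathsf b}=\mathbb E^{\mathsf b}\|\Gamma^{\mathsf b}_t\cdots\Gamma^{\mathsf b}_{m+1}(U_m-Y_m)\|.$$
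The product is independent of $U_m-Y_m$, so Proposition 1 gives $\mathbb ER^{\mathsf b}\lesssim e^{-a\alpha n/4}\le t^{-2}$. By Jensen's inequality and (11), the $L^p$ norm of $\mathbb E^{\mathsf b}\|\beta_s\|^3$ is $\lesssim(p\alpha)^{3/2}$.

By Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}=t^{-2}$, and $R^{\mathsf b}$ exceeds $t\,\mathbb ER^{\mathsf b}$ with probability at most $1/t$. Thus, outside an event of probability at most $2n/t^2+1/t\le2/t$,
$$R^{\mathsf b}\lesssim1/t,\qquad \|D_s\|\lesssim p^{3/2}\sqrt\alpha,\qquad \mathbb E^{\mathsf b}\|\beta_s\|^3\lesssim(p\alpha)^{3/2}\qquad(m<s\le t). \tag{12}$$

**Conclusion of the proof.** Fix data satisfying (12). For small $c_0$, all $V_s^{\mathsf b}$ lie in $\mathcal K_{2\kappa}$. Apply Lemma 2 under $\mathbb P^{\mathsf b}$ with
$$V=V^{\mathsf b}_s,\qquad u=\beta_s,\qquad \Delta=\Gamma^{\mathsf b}_sV^{\mathsf b}_{s-1}(\Gamma^{\mathsf b}_s)^\top-V^{\mathsf b}_s.$$
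Here $\|\Delta\|\lesssim\alpha+\mathbb E^{\mathsf b}\|\beta_s\|^2\lesssim p\alpha$, so $V+\Delta\in\mathcal K_{4\kappa}$. The first two terms in Lemma 2 vanish, by $\mathbb E^{\mathsf b}\beta_s=0$ and (10). The one-step errors of (7) are therefore $\lesssim(p\alpha)^{3/2}$. Proposition 2(a) gives, under $\mathbb P^{\mathsf b}$,
$$\mathsf d_{\mathsf C}(U_t,\mathcal N(0,V^{\mathsf b}_t))\lesssim t^{-1/2}+n(p\alpha)^{3/2}\lesssim p^{5/2}\sqrt\alpha.$$
Lemma 2 with $u=0$ and $\Delta=D_t$ gives
$$\mathsf d_{\mathsf C}(\mathcal N(0,V_t^{\mathsf b}),\mathcal N(0,V_t))\lesssim p^{3/2}\sqrt\alpha.$$
Finally, $\mathsf d_{\mathsf C}(\mathcal N(0,V_t),X_t)\lesssim r$ under $\mathbb P$, by Theorem 1. Adding the three bounds and rescaling the vectors by $N^{-1/2}$ proves the theorem. $\square$

## D Technical results

The first lemma is a standard smoothing inequality; compare Sheshukova et al. (2025, Proposition 1).

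**Lemma 4.** *Let $\nu=\mathcal N(0,V)$ with $V\in\mathcal K_\kappa$. For any random vectors $X$ and $X'$ on a common probability space,*
$$\mathsf d_{\mathsf C}(X',\nu)\le\mathsf d_{\mathsf C}(X,\nu)+C(d,\kappa)\,(\mathbb E\|X-X'\|)^{1/2}.$$

*Proof.* After multiplying by $V^{-1/2}$, we may take $V=I$. Let $B$ be convex, let $y>0$, and let $J_i$ be the segment $[-y,y]$ on the $i$-th axis. Each line parallel to that axis meets $B$ in an interval. Passing to $B+J_i$, or to $\{x:x+J_i\subset B\}$, preserves convexity and alters each such interval by a set of length at most $2y$. By Fubini's theorem, it changes $\nu(B)$ by at most $2y/\sqrt{2\pi}\le y$.

Apply the first operation for $i=1,\dots,d$ to the closure of $B$, and the second to its interior. Since $\nu(\partial B)=0$, we obtain convex Borel sets $B^+$ and $B^-$ with $|\nu(B^\pm)-\nu(B)|\le d\,y$. When $\|X-X'\|\le y$,
$$X\in B^-\ \Longrightarrow\ X'\in B\ \Longrightarrow\ X\in B^+.$$
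Hence $\mathsf d_{\mathsf C}(X',\nu)\le\mathsf d_{\mathsf C}(X,\nu)+d\,y+\mathbb E\|X-X'\|/y$. Optimize over $y$. $\square$

The next lemma expresses the uniform smoothness of $L^p$ (see Ricard and Xu, 2016). Its recursive use in Lemma 6 follows Huang et al. (2022) and, for LSA, Durmus et al. (2025).

**Lemma 5.** *Let $p\ge2$, and let $X,Y\in L^p$ take values in a Euclidean space, with $\mathbb E[Y\mid X]=0$. Then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$.*

*Proof.* We may assume $\|X\|_p>0$. The convex function $f(\lambda)=\mathbb E\|X+\lambda Y\|^p$ has $f'(0)=0$, so $f\ge f(0)>0$. By Hölder's inequality,
$$f''\le p(p-1)\,\mathbb E\big[\|X+\lambda Y\|^{p-2}\|Y\|^2\big]\le p(p-1)f^{1-2/p}\|Y\|_p^2.$$
Since $2/p\le1$, we get $(f^{2/p})''\le\frac2pf^{2/p-1}f''\le2(p-1)\|Y\|_p^2$. Integrate twice over $[0,1]$. $\square$

**Lemma 6.** *Let $(U_s)_{s\ge k}$ be a sequence in a Euclidean space, adapted to $(\mathcal F_s)$, with $U_s=L_sU_{s-1}+y_s$. Suppose each linear map $L_s$ is independent of $\mathcal F_{s-1}$, and*
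$$\|L_s-I\|\le\kappa\alpha,\quad \|\mathbb EL_s\|\le1-a\alpha,\quad \|y_s\|_p\le v\sqrt\alpha,\quad \|\mathbb E[y_s\mid\mathcal F_{s-1}]\|_p\le v\alpha,$$
*where $p\ge2$ and $16\kappa^2p\alpha\le a$. Then*
$$\|U_s\|_p\le e^{-a\alpha(s-k)/4}\|U_k\|_p+C(a)\sqrt p\,v.$$

*Proof.* Write $z_s=\|U_s\|_p$. Apply Lemma 5 with $X=\mathbb E[U_s\mid\mathcal F_{s-1}]$ and $Y=U_s-X$, and then use convexity of the square:
$$\begin{aligned}z_s^2&\le\big((1-a\alpha)z_{s-1}+v\alpha\big)^2+p\big(2\kappa\alpha z_{s-1}+2v\sqrt\alpha\big)^2\\&\le(1-a\alpha+8\kappa^2p\alpha^2)\,z_{s-1}^2+(a^{-1}+8p)\,v^2\alpha.\end{aligned}$$
The coefficient of $z_{s-1}^2$ is at most $1-a\alpha/2$. Iterate and take square roots. $\square$
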